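# Regret of Order (log T)/Δ for Every Player under Arbitrary Bounded Collision Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a decentralized multi-armed bandit with $M$ players, $N$ arms and rewards in $[0,1]$. Collisions are not announced. The reward that a colliding player obtains and observes is chosen by an adaptive adversary, which may hide a collision from everyone or penalize only one participant. The players have distinct indices, a public random seed and private coins, and they exchange no messages. We construct a policy under which every player's expected reward falls short of a $1/M$ share of the optimal collision-free reward by at most $O(M^9N\log T/\Delta)$. Here $\Delta$ is the unknown gap between the $M$th and $(M+1)$th largest means. For fixed $M$, this matches the centralized lower bound in $T$, $\Delta$ and $N$. It is essential that players observe what they obtain. If a collision can also cause a hidden loss of any fixed size $c>0$, the best exponent of $1/\Delta$ in a polylogarithmic guarantee for every player rises from one to two, and the same policy attains it.

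## I. INTRODUCTION

Liu, Zhao and Krishnamachari [1, Sec. VI] introduced a decentralized multi-armed bandit (MAB) in which nothing is assumed about the effect of a collision. A player who is alone on an arm receives its reward. Players who share an arm obtain and observe rewards that are distorted arbitrarily. For this model, [1] gives a fair policy with regret $O(\sqrt T)$ and cautions that the logarithmic order may be unattainable.

A central scheduler has regret of order $N\log T/\Delta$. Decentralized policies reach the order $\log T/\Delta$ by using collisions as messages. Arbitrary distortion defeats this method, since a collision may look exactly like an ordinary play. Policies that avoid collisions are immune to distortion, but they provably cannot have regret of order $\operatorname{polylog}(T)/\Delta$ for all gaps [2]. Fairness adds a further difficulty, since the adversary may place the whole cost of every collision on one player.

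We show that, for bounded rewards and fixed $M$, the centralized order is nevertheless attainable for each player separately and against every distortion. The policy uses player indices, a public seed and private coins. It rests on the fact that a player can notice any collision that costs it much. A player who is being hurt moves, and collisions that hurt nobody are tolerated.

Two obstacles remain. First, the adversary decides who notices a collision and when, so a player may leave an arm after its rival has already gone. Second, collisions cannot be tolerated forever, because a loss of order $\sqrt T$ can be concealed in the noise. The players must therefore reach a common schedule, although they agree neither on the ranking of the arms nor on when to switch. We overcome the first obstacle by a lazy search among arms of similar mean, and the second by a sequence of pairwise exchanges that preserve each player's share.

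We also consider rules under which the obtained reward may lie up to $c$ below the observed one. The same policy then pays an additional term of order $c\log T/\Delta^2$. For fixed $M$ and $N$, the coefficient of $1/\Delta^2$ cannot be improved by more than logarithmic factors in any polylogarithmic guarantee that covers all instances and players.

**Related Work** The centralized lower bound is due to Lai and Robbins [3] and Anantharam, Varaiya and Walrand [4]. Vakili, Liu and Zhao [5] refined the deterministic exploration of [1]. They obtain regret of order $\log T/\Delta^2$ when the gap is known, and slightly superlogarithmic regret otherwise.

Bubeck, Budzinski and Sellke [6] used shared randomness to obtain regret of order $\sqrt{T\log T}$ without collisions. Liu and Sellke [2] determined the gap-dependent trade-offs for such policies. Their bounds, which include $O(MN^6\log^2(NT)/\Delta^2)$, allow adaptive distortion and are the best we know of for our model. Their lower bound concerns players who observe the arm's reward in a collision but obtain zero. We use it in Sec. VI.

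The dependence $1/\Delta$ was obtained through signaling when collisions are announced [7], when they pay zero [8], and when they pay i.i.d. rewards with an unknown mean no larger than any arm mean [9]. These results fix the collision law and concern the sum of the regrets.

We borrow several ideas. Rotation of roles comes from [10], and protected sampling slots from [1]. The use of elimination times as a nearly common clock comes from [9], and public random thresholds from [6]. Our search is a randomized relative of the musical chairs game with an adversarial scheduler [11].

**Notation** Let $[k]=\{1,\dots,k\}$. Residues modulo $M$ are taken in $[M]$. Logarithms are natural. The constant $C$, and the constants implied by $O(\cdot)$ in our proofs, are absolute. An involution is a permutation equal to its own inverse, possibly the identity.

## II. NETWORK MODEL

There are $M$ players and $N$ arms, with $2\le M<N$. Arm $n$ offers rewards $X_n(1),X_n(2),\dots$ that are i.i.d. in $[0,1]$ with unknown mean $\theta_n$. We call $(X_n(t))_{n,t}$ the *reward table*. Boundedness is stronger than the finite variance assumed in [1], but we do not require distinct means.

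In each slot, every player chooses an arm. Player $i$ then obtains and observes a reward $Y_i(t)$, and observes nothing else. If it is alone on arm $n$, then $Y_i(t)=X_n(t)$. Otherwise $Y_i(t)\in[0,1]$ is set by a *collision rule*.

Each player knows $M$, $N$ and its own index, and may toss private coins. All players see a public random seed that is independent of the reward table.

The collision rule is unknown to the players. It may depend on the means, the entire reward table, the seed, the current actions, the whole past including past coins, and its own independent randomness. It cannot foresee future coins. In particular, the rewards of the colliding players need not sum to at most $X_n(t)$.

Two rules will appear in the lower bounds. Under the *zero rule*, colliding players receive $0$. Under the *transparent rule*, they receive independent samples from their arm's distribution. The transparent rule lets no information pass between players.

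## III. PROBLEM FORMULATION

Let $\theta_{\sigma(1)}\ge\dots\ge\theta_{\sigma(N)}$, and put
$$S=\{\sigma(1),\dots,\sigma(M)\},\qquad \mu=\sum_{n\in S}\theta_n,\qquad \Delta=\theta_{\sigma(M)}-\theta_{\sigma(M+1)}.$$
As in [1], the *local regret* of player $i$ is
$$R_i(T)=\frac{T\mu}{M}-\mathbb E\sum_{t=1}^TY_i(t),$$
and the *system regret* is $R(T)=\sum_iR_i(T)$.

Our objective is to bound $\max_iR_i(T)$ uniformly over collision rules. This does not reduce to bounding $R(T)$ by relabeling the players at random, because the rule sees the seed and may target a particular player.

## IV. OPTIMAL ORDER OF THE LOCAL REGRET

Call a policy *consistent* if, under the zero rule, $R(T)=o(T^\eta)$ for every $\eta>0$ and every instance with independent Bernoulli arms and $\Delta>0$.

**Theorem 1:** Let $0<\Delta\le1/8$. Then
$$\frac{N-M}{16M\Delta}\ \le\ \inf_\pi\ \sup\ \limsup_{T\to\infty}\frac{\max_iR_i(T)}{\log T}\ \le\ \frac{CM^9N}{\Delta}.$$
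The infimum is over consistent policies, and the supremum is over all instances with gap $\Delta$ and all collision rules. One policy attains the upper bound for all $\Delta$.

*Proof:* The upper bound follows from Theorem 2 in Sec. V. The lower bound follows from $\max_iR_i\ge R/M$ and the next lemma, which is the classical argument of [3], [4].

**Lemma 1:** Consider independent Bernoulli arms with means $7/8$ for $n<M$, $\frac12+\Delta$ for $n=M$, and $\frac12$ for $n>M$. Under the zero rule, every consistent policy satisfies
$$\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge\frac{N-M}{16\Delta}.$$

*Proof:* Let $T_n$ count the slots in which exactly one player chooses arm $n$. Then $R(T)\ge\Delta\sum_{n>M}\mathbb ET_n$.

Fix $n>M$, and use primes for the instance in which $\theta_n$ is raised to $\frac12+2\Delta$. That instance also has gap $\Delta$, and $R'(T)\ge\Delta\,\mathbb E'[T-T_n]$. The divergence between the two laws of arm $n$ is $-\frac12\log(1-16\Delta^2)\le16\Delta^2$. The chain rule and the Bretagnolle–Huber inequality [12, Thm. 14.2] give
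$$\tfrac12e^{-16\Delta^2\mathbb ET_n}\le\Pr(T_n>T/2)+{\Pr}'(T_n\le T/2)\le\frac{2(R(T)+R'(T))}{\Delta T}.$$
By consistency, $\liminf\mathbb ET_n/\log T\ge1/(16\Delta^2)$. Summing over $n>M$ proves the lemma and the theorem. ∎

## V. THE ORDER-OPTIMAL DECENTRALIZED POLICY

The policy $\pi^*$ restarts in epochs of lengths $2^{2^e}$, $e=1,2,\dots$. We describe one epoch of length $K$. Put
$$L=\log K,\qquad \rho=1+\frac1M,\qquad \varepsilon_j=\rho^{-j},\qquad f_j=\lceil L/\varepsilon_{j+1}^2\rceil,\qquad p=\frac1{4M^2}.$$
The seed consists of independent weights $\omega_1,\dots,\omega_{M-1}$, each uniform on $[1,2]$.

### A. Time Structure and Roles

The epoch is divided into *stages* $j=0,1,\dots$. Stage $j$ has one *block* for each arm. A block has $f_j$ *frames*, and a frame has $2M$ slots, labeled in a fixed order by $(s,d)\in\{\pm1\}\times[M]$. The slots of a block with a common label form a *lane*. In lane $(s,d)$, player $i$ has *role* $si+d\bmod M$. Thus it holds each role twice per frame.

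For roles $x\ne y$, a player with role $x$ in lane $(s,d)$ has role $y$ in lane
$$(-s,\ x+y-d). \tag{1}$$
Likewise, the player with role $y$ in the first lane has role $x$ in the second. These two players therefore exchange roles between the two lanes.

Each player keeps a set $A$ of active arms and estimates $\hat\theta_n$ for $n\in A$. In block $n$, its *list* consists of the best $\min(M,|A\setminus\{n\}|)$ arms of $A\setminus\{n\}$, in decreasing order of estimate. All ties are broken by index. *Cut* $r$ lies between positions $r$ and $r+1$ of the list, and $\hat\gamma_r$ denotes the difference of their estimates.

Arm $n$ is on no list during block $n$. It is reserved for role $M$.

### B. Passing from Rank Order to Index Order

Each player has a *phase* $q$. The phase is $0$ until the player has identified the best $M$ arms, and then grows by one per stage. In each block, the phase determines an assignment $\psi$ of list positions to arms, an involution $\iota$ of the positions, and a scale $\hat g$.

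For $q=0$, $\psi$ is the list order, $\iota$ is the identity, and $\hat g=0$.

For $q\ge1$, let $m$ be the length of the list. For each $k\ge0$, delete the $\min(k,m-1)$ cuts with the smallest values of $\omega_r\hat\gamma_r$. Let $\hat g_k$ be the largest deleted value, or $0$ if there is none. The remaining cuts divide the list into intervals. Let $\psi_k$ arrange the arms within each interval by index. Thus $\psi_0$ is the list order, and $\psi_k$ is the index order for $k\ge m-1$.

The permutation $\psi_{k-1}^{-1}\psi_k$ preserves the intervals that define $\psi_k$. By a fixed convention, write it as a product $\alpha_k\beta_k$ of two involutions that preserve each of its cycles. This is possible because the cycle $z\mapsto z+1$ is the composition of $z\mapsto1-z$ with $z\mapsto-z$.

For $q=4(k-1)+h$ with $h\in[4]$, the player is in *merge* $k$. It uses $\hat g=\hat g_k$ and the following pair.

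| $h$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\psi$ | $\psi_{k-1}$ | $\psi_{k-1}\alpha_k$ | $\psi_{k-1}\alpha_k$ | $\psi_k$ |
| $\iota$ | $\alpha_k$ | $\alpha_k$ | $\beta_k$ | $\beta_k$ |

For a fixed list, consecutive phases either have the same assignment, or have the same $\iota$ and assignments $\psi$ and $\psi\iota$. The full policy is given in Fig. 1.

---

**The Decentralized Policy $\pi^*$**

Player $i$ starts the epoch with $A=[N]$ and all estimates equal to $0$. In stage $j$, with $\varepsilon=\varepsilon_j$, it does the following.

1. Let $\hat\theta_{(M)}$ be the $M$th largest active estimate. Remove every arm $n$ with $\hat\theta_{(M)}-\hat\theta_n\ge(4M+2)\varepsilon$. If $|A|=M$ for the first time, set $J_i=j$. Let $q=j-J_i$ if $J_i$ has been set, and $q=0$ otherwise.

2. In block $n$, compute the list and $(\psi,\iota,\hat g)$, and put $b=1+\lceil\hat g/\varepsilon\rceil$. If $n\in A$, play arm $n$ throughout the two lanes with role $M$. These are the *scouting lanes*. In any other lane, with role $x$ say, proceed as follows.

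   - *Test.* Keep the sum of $\hat\theta_a-2\varepsilon-Y_i(t)$ over the lane's slots since the last restart, where $a$ is the arm played. If the sum exceeds $L/\varepsilon$ at the end of a frame, raise an *alarm* and restart the test. Each block begins with fresh tests.

   - *Opening.* If $\iota x\ne x$, group the lane with lane (1) for $y=\iota x$. Otherwise the lane is a group by itself. The group has one bit, initially $0$. Play $\psi(x)$ if the bit is $0$, and $\psi(\iota x)$ if it is $1$. A frame in which some lane of the group raises an alarm counts as one *opening alarm* and restarts all tests of the group. At each of the first $b-1$ opening alarms, flip the bit with probability $1/2$. At the $b$th, start sweeping in each lane of the group separately.

   - *Sweeping.* Go through levels $l=1,2,\dots$. The *window* of level $l$ is the maximal interval of list positions that contains $x$ and has $\hat\gamma_r\le5l\varepsilon$ at every internal cut. Visit its arms in list order, and then pass to the next level. Stay at the current entry of this sequence until an alarm occurs. At each alarm, *advance* to the next entry with probability $p$.

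3. At the end of the stage, replace the estimate of each active arm by the average of its $2f_j$ scouting observations.

*Fig. 1. One epoch of the policy $\pi^*$. All coins are private, and are tossed at the end of a frame after its alarms are known.*

---

### C. Regret of the Policy

**Theorem 2:** For every instance in the model of Sec. II, every collision rule, every player $i$ and every $T\ge2$, the policy $\pi^*$ satisfies
$$R_i(T)\le CM^9\min\Big\{\frac{N\log T}{\Delta},\ \sqrt{NT\log T}\Big\}.$$
If $\Delta>0$, the expected number of slots up to $T$ that contain a collision is at most $CM^4N\log T/\Delta^2$.

*Proof:* Consider the first $t\le K$ slots of one epoch. If $K<N$, the regret and the number of collision slots are at most $t\le\min\{N,\sqrt{Nt}\}$. Assume from now on that $K\ge N$.

**Step 1: A good event.** Let $\mathcal G$ be the event that the reward table has the following two properties.

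- **(G1)** For every player and every block $n$ of a stage $j$ completed within the epoch, the average of $X_n$ over that player's role-$M$ slots in the block is within $\varepsilon_{j+1}$ of $\theta_n$.
- **(G2)** For every arm $n$, every slot $t'$ of the epoch, in stage $j$ say, and every $v\ge1$,
$$\sum_{z=0}^{v-1}\big(\theta_n-\varepsilon_j-X_n(t'+2Mz)\big)\le L/\varepsilon_j.$$

There are at most $K/2$ averages in (G1). By Hoeffding's inequality, each fails with probability at most $2e^{-4L}$. By Hoeffding's lemma, the exponential of $8\varepsilon_j$ times the sum in (G2) is a supermartingale in $v$. The maximal inequality bounds the failure probability for each $(n,t')$ by $e^{-8L}$. Hence $\Pr(\mathcal G^c)\le K^{-2}$.

Scouting plays never collide. The estimates, active sets and phases are therefore functions of the reward table alone. On $\mathcal G$, all active estimates in stage $j$ are $\varepsilon_j$-accurate, and (G2) implies:
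$$\text{a test raises an alarm only if one of its plays was a collision.}\tag{2}$$

**Lemma 2:** Let $J=\min\{j:4M\varepsilon_j\le\Delta\}$, with $J=\infty$ if $\Delta=0$. On $\mathcal G$, no arm of $S$ is removed, and $J_i\in\{J,J+1\}$ for all $i$. Consequently, phases differ by at most one, and all active sets equal $S$ whenever some phase is positive.

*Proof:* While $S$ is active, $\hat\theta_{(M)}-\hat\theta_n$ is within $2\varepsilon_j$ of $\theta_{\sigma(M)}-\theta_n$. So no arm of $S$ is removed, and $\sigma(M+1)$ is not removed before stage $J$. Since $\Delta\ge4M\varepsilon_J=(4M+4)\varepsilon_{J+1}$, every arm outside $S$ is removed by stage $J+1$. ∎

**Step 2: Conflicts within a block.** Fix a table in $\mathcal G$ and the rule's own randomness, so that only the seed and the coins are random. Fix block $n$ of stage $j$, truncated after any number of complete frames, and write $\varepsilon=\varepsilon_j$.

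Let $m=M-1$ if $n\in S$, and $m=M$ otherwise. Let $u_1\ge u_2\ge\cdots$ be the means of the arms other than $n$, and put $\gamma_r=u_r-u_{r+1}$. Since $S$ is active, we have the following facts.

- **(F1)** Every list has at least $m$ entries, and every role outside a scouting lane is at most $m$.
- **(F2)** For $r\le m$, the estimate at position $r$ is within $\varepsilon$ of $u_r$. Hence $|\hat\gamma_r-\gamma_r|\le2\varepsilon$ for $r<m$.
- **(F3)** If $r<m$ and $\gamma_r>2\varepsilon$, the first $r$ entries of every list are the $r$ best arms other than $n$.

Let $g$ be the largest of the players' values of $\hat g$, and put $\kappa=1+g/\varepsilon$. Every player has $b\le2\kappa$. Let $\mathcal W$ be the event that some player starts sweeping in some lane of the block.

**Lemma 3:** Let $\Lambda$ be the highest level entered by any player in a given lane, or $0$ if nobody sweeps there. For every value $\omega$ of the seed,
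$$\mathbb E[\Lambda\mid\omega]\le8M\kappa\Pr(\mathcal W\mid\omega).$$

*Proof:* See Appendix A. ∎

**Lemma 4:** There is an event $\mathcal D\supseteq\mathcal W$ with $\mathbb E[\kappa\mathbf 1_{\mathcal D}]\le68M^2$. Moreover, for any player and lane, the number $B$ of opening alarms in the lane's group satisfies $\mathbb E[B\mathbf 1_{\mathcal D^c}]\le8$.

*Proof:* See Appendix B. ∎

Together, the two lemmas give $\mathbb E\Lambda=O(M^3)$ and $\mathbb EB=O(M^2)$.

**Step 3: Regret within a block.** Fix a player. In a lane, it makes at most $M\Lambda$ advances. Each alarm during sweeping produces an advance with probability $p$, so the expected number of these alarms is at most $M\,\mathbb E\Lambda/p$. The number $Q$ of its tests in the lane therefore satisfies
$$\mathbb EQ\le1+\mathbb EB+4M^3\,\mathbb E\Lambda=O(M^6).$$
The sum in a test never exceeds $L/\varepsilon+1\le2L/\varepsilon$. Hence the player's reward in the lane is at least
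$$\sum_{\text{slots}}\big(\hat\theta_{\text{arm played}}-2\varepsilon\big)-2QL/\varepsilon.\tag{3}$$
By (G2), this also holds in a scouting lane with $Q=1$.

Next consider the player's opening and scouting arms in one frame, with each bit frozen once its group starts sweeping. Whatever the bits are, these arms form two copies of one set. The set consists of the first $M-1$ list entries, together with $n$ if $n$ is active and the $M$th entry otherwise.

An active arm has estimate at least $\theta_{\sigma(M)}-(4M+3)\varepsilon$, and an arm $n\in S$ has estimate at least $\theta_n-\varepsilon$. By (F2), the estimates over the set thus sum to at least $\mu-(5M+2)\varepsilon\ge\mu-6M\varepsilon$.

In a lane with role $x$, the estimate of the opening arm exceeds the estimate at position $x$ by at most $Mg$. The estimate of a swept arm is below the estimate at position $x$ by at most $5M\Lambda\varepsilon$. Sweeping therefore lowers the estimate played by at most $M\varepsilon(5\Lambda+\kappa\mathbf 1_{\mathcal W})$, whose mean is $O(M^4\varepsilon)$.

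The player's share of a frame is $2\mu$, and $f_j\le4L/\varepsilon^2$. Summing (3) over the $2M$ lanes bounds its regret in the block by
$$f_j\big(16M\varepsilon+O(M^5\varepsilon)\big)+O(M^7L/\varepsilon)=O(M^7L/\varepsilon_j).\tag{4}$$

**Step 4: Termination and summation.** Put $j^*=J+4M-4$. On $\mathcal G$, in every stage after $j^*$, all phases are at least $4(M-1)$. All players then use the index order on $S\setminus\{n\}$ in block $n$. The first frame of each block has no collision, so by (2) no alarm or collision follows.

After stage $j^*$, each player thus follows, on $\mathcal G$, a deterministic schedule that plays every arm of $S$ twice per frame. The table entries along this schedule have mean $2\mu$ per frame. The event $\mathcal G^c$ and the last incomplete frame cost $O(M)$ over the whole epoch.

Since $\sum_{j'\le j}1/\varepsilon_{j'}\le(M+1)/\varepsilon_j$, summing (4) shows that the regret up to a slot $t$ of stage $j$ is
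$$O\big(M^8NL/\varepsilon_{\min(j,j^*)}\big).\tag{5}$$
If $\Delta>0$, then $1/\varepsilon_{j^*}\le e^4/\varepsilon_J\le6e^4M/\Delta$. So (5) is $O(M^9NL/\Delta)$. The expected number of collision slots is at most
$$1+\sum_{j\le j^*}2MNf_j=O(M^4NL/\Delta^2).$$

For the bound without $\Delta$, suppose first that $t\le2MNL$. Then the regret is at most $t\le\sqrt{2MNLt}$. Otherwise $1/\varepsilon_j\le\sqrt{t/(2MNL)}$. This is immediate for $j=0$, and for $j\ge1$ it follows from the length of stage $j-1$. In both cases the regret is $O(M^8\sqrt{NLt})$.

Finally, the values of $L$ over the epochs started by time $T$ sum to at most $4\log T$. Adding the epoch bounds, with the Cauchy–Schwarz inequality for the square roots, proves the theorem. ∎

*Remark:* The seed is used only for the passage to index order. Suppose that the consecutive gaps among the best $M+1$ means are all at least $\Delta_{\min}>0$, and keep every phase at $0$. Then $\kappa=1$, and (4) becomes $O(M^5L/\varepsilon_j)$. All active sets and lists coincide once $(4M+4)\varepsilon_j\le\Delta_{\min}$. This variant needs no seed and has $R_i(T)=O(M^7N\log T/\Delta_{\min})$.

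## VI. EXTENSION TO COLLISIONS WITH HIDDEN LOSS

A rule has *hidden loss* $c\in[0,1]$ if a colliding player observes $Y_i(t)$ but obtains some reward in $[0,1]$ that is at least $Y_i(t)-c$. Regret is now measured in obtained rewards.

We need the following result of Liu and Sellke [2, Lemma 2.1 of the arXiv version]. Suppose that colliding players observe independent samples of their arm but obtain zero. For fixed $N>M\ge2$, there is $c_0>0$ with the following property. For every policy, with shared randomness allowed, and every large $T$, some Bernoulli instance with $\Delta\ge T^{-1/2}$ has system regret
$$R^{0}(T)\ge\frac{c_0\sqrt T}{\Delta\log T}.\tag{6}$$

**Theorem 3:**

(i) Under every rule with hidden loss $c$, and for $\Delta>0$ and $T\ge2$, the policy $\pi^*$ satisfies
$$\max_iR_i(T)\le CN\log T\,\Big(\frac{M^9}{\Delta}+\frac{cM^4}{\Delta^2}\Big).$$

(ii) For every policy and every large $T$, there is a Bernoulli instance with $\Delta\ge T^{-1/2}$ on which
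$$\bar R\ge\frac{c\,c_0\sqrt T}{M^2\Delta\log T}.$$
Here $\bar R$ is the supremum of $\max_iR_i(T)$ over rules with hidden loss $c$.

*Proof:* For (i), apply Theorem 2 to the observed rewards and add $c$ for each collision slot.

For (ii), take the instance in (6). The zero rule shows that $\bar R\ge0$. Let $W_i$ be the expected reward of player $i$ under the transparent rule.

Consider the rule that treats player $i$ transparently and gives every other colliding player zero. The observations of player $i$ have the same law as before, so it still earns $W_i$. Each arm now pays at most one player, so the expected total reward is at most $T\mu$. Every other player earns at least $T\mu/M-\bar R$. Hence
$$W_i\le T\mu/M+(M-1)\bar R.$$

Now let all observations be transparent, and let a colliding player obtain $1-c$ times its observation. This rule has hidden loss $c$. Its expected total reward is the middle expression in
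$$T\mu-M\bar R\ \le\ (1-c)\sum_iW_i+c\big(T\mu-R^0(T)\big)\ \le\ T\mu+M(M-1)\bar R-cR^0(T).$$
Thus $\bar R\ge cR^0(T)/M^2$. ∎

To interpret (ii), fix $M$, $N$ and $c>0$. Suppose that $\bar R\le a_1/\Delta+a_2/\Delta^2$ holds at horizon $T$ for all instances. Multiplying by $\Delta$ and using $\Delta\ge T^{-1/2}$ gives
$$a_1+a_2\sqrt T\ge\frac{c\,c_0\sqrt T}{M^2\log T}.$$
If $a_1$ is polylogarithmic in $T$, then $a_2$ is at least of order $c/\log T$. The same calculation excludes a guarantee $\operatorname{polylog}(T)/\Delta^{\xi}$ for every $\xi<2$.

## VII. CONCLUSION

For bounded rewards and with a public seed, the $O(\sqrt T)$ regret of [1] under arbitrary collision distortion improves to order $N\log T/\Delta$ for every player. For a fixed number of players, no further improvement in order is possible. Attaining this order requires no ability to signal, but it does require that players see their losses: any fixed hidden loss raises the exponent of $1/\Delta$ to two. We have not optimized the power of $M$, and we do not know whether the seed can be removed from Theorem 2.

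## APPENDIX A. PROOF OF LEMMA 3

Fix the seed and a lane. A scouting player shares its arm with nobody, so we ignore it. A *move* is a bit flip, the start of sweeping, or an advance, even if the arm does not change. The first two kinds are *opening moves*, and there are at most $2M\kappa$ of them. The total number $U$ of advances is at most $M^2\Lambda$.

An occupied arm is *abandoned* in a frame if all its occupants move at the end of that frame. Let $V$ count the abandonments in which all occupants are sweeping. Every other abandonment involves an opening move, so there are at most $2M\kappa$ others.

**Most completed levels require an abandonment.** Call level $l$ *regular* if $5l\varepsilon\ge g$ and no $\gamma_r$ with $r<m$ lies in $(5l\varepsilon-2\varepsilon,\,5l\varepsilon+2\varepsilon]$. These intervals are disjoint, so at most $(\kappa-1)+(M-1)$ levels are irregular.

For $1\le l<\Lambda$, let $\phi_l$ be the first frame at whose end some player completes level $l$. Put $\phi_0=0$. We claim that, for regular $l$, an abandonment occurs in a frame of $(\phi_{l-1},\phi_l]$.

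Call a cut $r<m$ a *wall* if $\gamma_r>5l\varepsilon+2\varepsilon$. By (F2), every player has $\hat\gamma_r>5l\varepsilon\ge g$ at a wall, and $\hat\gamma_r\le5l\varepsilon$ at every other cut $r<m$. The walls divide both the positions and the arms other than $n$ into compartments. By (F3), every list places each of its arms in a position of the corresponding compartment.

A deleted cut has $\hat\gamma_r\le\hat g\le g$, so it is not a wall. No window of level at most $l$ crosses a wall either. Up to frame $\phi_l$, each player therefore plays only arms in the compartment of its role.

Let player $i$ complete level $l$ at $\phi_l$, and let its compartment contain $z$ positions of $[m]$. By (F1), at most $z$ players belong to this compartment. The level-$l$ window of player $i$ contains all $z$ positions. So player $i$ advances from $z$ distinct arms of the compartment during $(\phi_{l-1},\phi_l]$.

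Suppose that no abandonment occurs in this period. Each of these arms then stays occupied after player $i$ advances from it, and each has an occupant who does not move at the end of $\phi_l$. Player $i$ does move then. The compartment thus contains $z$ players besides $i$, a contradiction. This proves the claim.

The periods $(\phi_{l-1},\phi_l]$ are disjoint, and $\Lambda=0$ outside $\mathcal W$. Hence
$$\Lambda\le(\kappa+M-1+2M\kappa)\mathbf 1_{\mathcal W}+V\le3M\kappa\mathbf 1_{\mathcal W}+V.\tag{7}$$

**Abandonments are rare.** Call an alarm *late* if it is raised by a sweeping player who is alone on its arm in the current frame. By (2), the test contains an earlier collision. At the end of the last such collision frame, some other player moved away from the arm. Charge the late alarm to that move.

A move is charged at most once, since the charging test belongs to the unique occupant of the arm in the following frame. The number of late alarms is therefore at most $U+2M\kappa\mathbf 1_{\mathcal W}$.

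Now condition on the history just before the coins of a frame are tossed. Consider an arm whose $z$ occupants are all sweeping and have all raised alarms. It is abandoned with probability $p^z$. If $z=1$, the alarm is late. If $z\ge2$, then $p^z\le p\cdot zp$, and $zp$ is the expected number of advances from this arm. Summing over arms and frames gives
$$\mathbb EV\le p\,\mathbb EU+p\big(\mathbb EU+2M\kappa\Pr(\mathcal W)\big)\le\tfrac12\mathbb E\Lambda+M\kappa\Pr(\mathcal W).$$
The block is finite, so $\mathbb E\Lambda<\infty$. Substituting in (7) yields $\mathbb E\Lambda\le8M\kappa\Pr(\mathcal W)$. ∎

## APPENDIX B. PROOF OF LEMMA 4

Let $k$ be the merge of a player with the largest phase, with $k=0$ if all phases are $0$. Put $\nu=\min(k,m-1)$. These numbers depend only on the reward table.

Let $w_1\le\dots\le w_{m-1}$ be the sorted values of $\omega_r\gamma_r$ for $r<m$, and put $w_0=0$ and $w_m=\infty$. By (F2), each $\omega_r\hat\gamma_r$ is within $4\varepsilon$ of $\omega_r\gamma_r$. In particular, $g\le w_\nu+4\varepsilon$.

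Call the seed *ambiguous* if $\nu=0$, or if $w_\nu$ is within $8\varepsilon$ of $w_{\nu-1}$ or of $w_{\nu+1}$. Let $\mathcal D$ be the union of $\mathcal W$ and the event that the seed is ambiguous.

**Ambiguous seeds.** For an ambiguous seed,
$$w_\nu\le8\varepsilon+\sum_{r\ne r'}\omega_r\gamma_r\,\mathbf 1\{|\omega_r\gamma_r-\omega_{r'}\gamma_{r'}|\le8\varepsilon\}.$$
Terms with $\gamma_r=0$ vanish. For the others, given $\omega_{r'}$, the indicated event has probability at most $16\varepsilon/\gamma_r$, while $\omega_r\gamma_r\le2\gamma_r$. Each term thus has mean at most $32\varepsilon$, and
$$\mathbb E[\kappa\,\mathbf 1_{\text{ambiguous}}]\le13+32(M-1)(M-2)\le32M^2.\tag{8}$$

**Unambiguous seeds.** Fix such a seed. Then $k\ge1$, so all active sets equal $S$ by Lemma 2.

We first show that all players have the same $\psi_{k-1}$ and the same $\psi_k$. If $k\ge m$, both are the index order. Otherwise $\nu=k$, and $w_{k'+1}-w_{k'}>8\varepsilon$ for $k'\in\{k-1,k\}$. All players then delete the same $k'$ cuts. Every remaining cut has $\omega_r\gamma_r>8\varepsilon$, and hence $\gamma_r>4\varepsilon$. By (F3), the players place the same arms in each interval. They therefore agree on $\psi_{k-1}$, $\psi_k$, $\alpha_k$ and $\beta_k$.

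Phases differ by at most one, so there are two cases. In the first, all players have the same assignment $\psi$. The first frame then has no collision, and by (2) there is never an alarm.

In the second case, all players are in merge $k$ and have the same $\iota$. Each has assignment $\psi$ or $\psi\iota$, for a common $\psi$. Consider the time until the first player starts sweeping. A player whose role is fixed by $\iota$ never collides in that lane.

For roles $x$ and $y=\iota x\ne x$ in a lane, (1) shows that the two players holding them group the same two lanes. Call these two players, together with the two lanes, a *couple*. In these lanes they play only $\psi(x)$ and $\psi(y)$, and nobody else plays these arms. They collide in both lanes or in neither, and a flip by exactly one of them switches between the two situations. There are at most $M^2/2$ couples.

Let $B'$ count the frames in which a member of a given couple has an opening alarm in these lanes. Stop counting after the first frame at whose end anyone starts sweeping.

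After a counted frame that does not stop the count, the fresh fair coins leave the couple collision-free with probability $1/2$. In that event, (2) shows that the next alarm can come only from a member whose tests were not just restarted. There is at most one such member. If it raises an alarm and the count continues, it restarts both its tests and keeps its bit with probability $1/2$. No further alarm is then counted. Consequently,
$$\Pr(B'\ge2v+1)\le(3/4)^v\quad(v\ge0),\qquad\text{and so}\qquad\mathbb EB'\le8.$$
On $\mathcal D^c$, the number $B$ is either zero or at most the corresponding $B'$. This proves the second assertion of the lemma.

In the second case, the players' values of $\hat g$ differ by at most $8\varepsilon$. Every player thus has $b\ge\max(1,\kappa-8)\ge\kappa/9$. The event $\mathcal W$ requires $B'\ge\kappa/9$ for some couple, so Markov's inequality gives
$$\kappa\Pr(\mathcal W\mid\omega)\le\frac{M^2}{2}\cdot9\cdot8=36M^2.$$
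Averaging over the unambiguous seeds and adding (8) proves the first assertion. ∎
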